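\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\hth}{\hat\theta}
\newcommand{\ve}{\varepsilon}
\newcommand{\cf}{{\cal F}}
\newcommand{\R}{\mathbb R}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Recursive Likelihood Estimation with Moving Bounds and Moving Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider recursive estimation of an $m$-dimensional parameter in nonlinear regression models whose Fisher information grows at different rates in different directions. Let $\lambda_t$ be its smallest eigenvalue. The classical recursive likelihood procedure turns out to have a threshold at $\lambda_t=\sqrt t$. Above it, a good start makes the procedure efficient. Below it, the procedure can be inconsistent with probability one from every start. We then remove the threshold. A truncated procedure that stores $m$ design points and one quadratic polynomial recovers the whole log-likelihood on its truncation set, for every smooth model, every design and almost every parameter. It is equivalent to maximum likelihood when $\lambda_t$ grows like any positive power of $t$, and in analytic models even when $\lambda_t$ grows only like $\exp\{(\log t)^{2/3}\}$.
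\end{abstract}

\section{Introduction}

Sharia and Zhong (2016) study stochastic approximation with moving bounds, matrix step-sizes and regression functions that change in time. The statistical purpose of their theory is to estimate a parameter on-line, as accurately as maximum likelihood does, when the observations are not i.i.d. The present paper asks when this can be done in nonlinear models.

The difficulty is already visible in the regression $X_t=f_t(\theta)+\xi_t$, where $\theta\in\R^m$, the errors are independent standard normal, and $f_t(z)=f(x_t,z)$ for known design points $x_t$. The classical recursive likelihood procedure is
\begin{equation}\label{cl}
\hth_t=\hth_{t-1}+\hat I_t^{-1}\hat g_t\nu_t,\qquad
\hat I_t=\hat I_{t-1}+\hat g_t\hat g_t^T,
\end{equation}
with $\hat g_t=\nabla f_t(\hth_{t-1})$ and $\nu_t=X_t-f_t(\hth_{t-1})$. It is also known as the recursive Gauss--Newton method and as the extended Kalman filter. Let $\lambda_t$ be the smallest eigenvalue of the Fisher information in the first $t$ observations. In a regular i.i.d.\ model $\lambda_t$ is of order $t$. It is much smaller if the design settles down, or explores only occasionally.

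For example, suppose that we wish to find the vertex of a parabola:
\begin{equation}\label{par}
X_t=a+\tfrac12(x_t-b)^2+\xi_t,\qquad \theta=(a,b)^T .
\end{equation}
If $x_t=t^{-\mu}$ with $0<\mu<1/2$, then $\lambda_t$ is of order $t^{1-2\mu}$. The model is linear in $(a+b^2/2,\,b)$, and the maximum likelihood estimator is consistent. We show that \eqref{cl}, suitably started, is efficient if $\mu<1/4$, but that {\em if $\mu>1/4$ it is inconsistent with probability one}, for almost every $\theta$ and however it is started. The reason is that the likelihood has a narrow curved ridge. Each move of the estimate along the ridge turns the gradient, and $\hat I_t$ records the turn as information which the data do not contain. Truncations do not cure this, and the state dependent step-size of Sharia and Zhong also loses efficiency for $\mu>1/4$ (Remarks \ref{trunc} and \ref{state}).

In \eqref{par} one can straighten the ridge by hand. In general its shape depends on the whole design and changes with time. Our main result is that it can nevertheless be straightened on-line, with a fixed amount of memory. The procedure keeps $m$ past design points, uses the regression values at these points as coordinates, and occasionally exchanges one of the points. Theorem \ref{main} shows that a quadratic polynomial in these coordinates, updated recursively, reproduces the log-likelihood on the whole truncation set. This holds for almost every $\theta$, with no ergodicity assumption and no condition on the growth of the information. Equivalence to maximum likelihood follows if $\lambda_t\ge t^\alpha$ for some $\alpha>0$ or, in analytic models, if $\log\lambda_t\ge(\log t)^\beta$ for some $\beta>1/2$. The moving bounds may come from a slowly convergent auxiliary estimator (Corollary \ref{aux}), or from the procedure itself after one initial fit (Corollary \ref{self}).

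Recursions of the type \eqref{cl} go back to Sakrison (1965) and Albert and Gardner (1967). Their efficiency for i.i.d.\ or stationary data is classical (Fabian (1978), Ljung and S\"oderstr\"om (1983)). Sharia and Zhong (2017) prove asymptotic linearity in general models, assuming that truncations eventually stop and that the accumulated linearisation errors are negligible. For slowly growing information, Zhang, Zhao and Guo (2022) and Zhang and Guo (2023) treat binary and saturated observations of a linear form in $\theta$, where the ridges are straight. Zhang, Wahlberg and Zhang (2026) prove consistency for a class of nonlinearly parametrised control systems. We know of no earlier recursion of fixed size that is equivalent to maximum likelihood in general smooth regression models for all $\alpha>0$. One could accumulate Taylor polynomials of the log-likelihood, but the natural remainder estimate then asks for derivatives of order about $1/\alpha$, and about $\alpha^{-m}$ coefficients. The procedure below uses first derivatives only and $O(m^2)$ numbers.

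Several ingredients have precedents. Spurious information in the extended Kalman filter is well known in robotics (Julier and Uhlmann (2001), Huang et al.\ (2010)), where special coordinates are used if the model has a group symmetry (Barrau and Bonnabel (2017)). Regression values were proposed as parameters by Ross (1970). Bates and Watts (1980) and Transtrum et al.\ (2011) observed that the intrinsic curvature of a regression model is usually small; Lemma \ref{flat} is a rigorous statement of this kind. The exchange rule adapts the barycentric spanners of Awerbuch and Kleinberg (2008), and the random weights are those of precision sampling (Andoni et al.\ (2011)).

\section{Main objects and notation}\label{obj}

Let $\Theta\subset\R^m$ be compact and let $f_1,f_2,\dots$ be non-random real functions on an open set ${\cal D}\supset\Theta$. The observation $X_t$ is $\cf_t$-measurable, is independent of $\cf_{t-1}$, and has density $\exp\ell(x,f_t(\theta))$ with respect to some measure, where $\theta\in\Theta$. Primes on $\ell(x,u)$ denote derivatives in $u$. Throughout we assume:
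\begin{description}
\item[(M)] for $u$ in an interval containing all values of the $f_t$, the functions $\ell''$ and $\ell'''$ are bounded, $E_u\ell'=0$, $E_u(\ell')^2=-E_u\ell''=1$, and $E_u\exp(v\ell')\le\exp(Cv^2)$ for all real $v$.
\end{description}
Unit information is a normalisation of $u$. Thus (M) covers normal, logistic and Student errors, and binary responses with probabilities bounded away from $0$ and $1$. We also assume one of the following conditions, each of which comes with a rate function $K$.
\begin{description}
\item[(S)] The derivatives of $f_t$ of each order are bounded on $\cal D$, uniformly in $t$. In this case $K(t)=t^\gamma$, with any fixed $\gamma\in(0,1/2)$.
\item[(A)] The $f_t$ have uniformly bounded holomorphic extensions to a fixed complex neighbourhood of the closure of $\cal D$. In this case $K(t)=\exp\{(\log t)^\gamma\}$, with any fixed $\gamma\in(1/2,1)$.
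\end{description}

We write $|\cdot|$ for the Euclidean and operator norms, $B(z,r)$ for a closed ball, $\bf I$ for the identity matrix and $F'$ for the Jacobian matrix of a map $F$. Let $f_{1-m},\dots,f_0$ be the coordinate functions on $\R^m$. Put
$$
F_t=(f_{1-m},\dots,f_t)^T,\qquad d_t(z)=|F_t(z)-F_t(\theta)|,\qquad
L_t(z)=\sum_{s=1}^t\ell(X_s,f_s(z)),
$$
$$
g_s=\nabla f_s(\theta),\qquad \xi_s=\ell'(X_s,f_s(\theta)),\qquad
\zeta_s=\ell''(X_s,f_s(\theta))+1,
$$
$$
S_t=\sum_{s=1}^tg_s\xi_s,\qquad
I_t=F_t'(\theta)^TF_t'(\theta)={\bf I}+\sum_{s=1}^tg_sg_s^T .
$$
From now on $\lambda_t$ is the smallest eigenvalue of $I_t$. For vectors and matrices define $\|v\|_t=|I_t^{-1/2}v|$ and $\|M\|_t=|I_t^{-1/2}MI_t^{-1/2}|$. Both norms are non-increasing in $t$.

A sequence $z_t$ is called {\bf asymptotically linear} if
\begin{equation}\label{AL}
|F_t(z_t)-F_t(\theta)-F_t'(\theta)I_t^{-1}S_t|
+\lambda_t^{1/2}|z_t-\theta-I_t^{-1}S_t|\longrightarrow0 .
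\end{equation}
Any two such sequences satisfy $\sum_{s\le t}(f_s(z_t)-f_s(z_t^*))^2\to0$. If $\lambda_t\to\infty$, then $I_t^{-1/2}S_t$ is asymptotically standard normal by Lindeberg's theorem, so $d_t(z_t)^2$ is asymptotically $\chi^2_m$. The more familiar requirement $I_t^{1/2}(z_t-\theta-I_t^{-1}S_t)\to0$ is unsuitable here, since in \eqref{par} with $\mu>1/4$ it fails for the maximum likelihood estimator itself.

\medskip\noindent{\bf The procedure.}
Let $\omega_s$, $s\ge1-m$, be i.i.d.\ weights, independent of the data, with $P(\omega_s>x)=1/x$ for $x\ge1$. Put $h_s=\sqrt{\omega_s}f_s$. The state consists of a set $A=\{s_1,\dots,s_m\}$ of indices called {\bf anchors}, a counter $k$, a quadratic polynomial $q$ on $\R^m$, and the current estimate. The anchors define coordinates $\eta=(h_{s_1},\dots,h_{s_m})^T$.

Let $U_t\subset\cal D$ be an adapted sequence of non-empty compact truncation sets. Start with $A=\{1-m,\dots,0\}$, $k=0$, $q=0$ and $\hth_0\in U_0$. At time $t\ge1$ put $z=\hth_{t-1}$ and do the following.
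\begin{description}
\item[Exchange.] Write $\nabla h_t(z)=\sum_i\beta_i\nabla h_{s_i}(z)$. If $\max_i|\beta_i|>2^{k+3}$, replace an anchor attaining the maximum by $t$ and increase $k$ by one. In that case, with $\eta_-$ and $\eta$ the old and new coordinates, replace $q(v)$ by
$$q\big(\eta_-(z)+\eta_-'(z)\eta'(z)^{-1}(v-\eta(z))\big).$$
\item[Scoring.] Add $\nu_t\psi(v)-\frac12\psi(v)^2$ to $q(v)$, where
$$\nu_t=\ell'(X_t,f_t(z)),\qquad \psi(v)=f_t'(z)\eta'(z)^{-1}(v-\eta(z)).$$
\item[Truncation.] Let $\hth_t$ maximise $\hat L_t=q\circ\eta$ over $U_t$.
\end{description}
We write $A_t,k_t,q_t,\eta_t$ for the values after step $t$.

\begin{remark}{\rm
Put $W_t=-q_t''$ and $c_t=\eta'(z)^{-T}\nabla f_t(z)$. Between exchanges, as long as $W_t$ is invertible and the bounds are inactive, the procedure reads
$$
\eta(\hth_t)=\eta(\hth_{t-1})+W_t^{-1}c_t\nu_t,\qquad W_t=W_{t-1}+c_tc_t^T .
$$
This is \eqref{cl} in the coordinates $\eta$. If $f_t=f(x_t,\cdot)$, one stores $m$ design points and $O(m^2)$ further numbers. No past response is stored.
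}\end{remark}

\noindent{\bf\em Convention.}

\noindent$\bullet$ {\em The weights are regarded as $\cf_0$-measurable, and maximisers are chosen measurably. If a step is undefined, the procedure stops.}

\noindent$\bullet$ {\em Constants $C$ depend only on $m,\Theta,{\cal D},\gamma$ and the bounds in {\rm (M)} and {\rm (S)} or {\rm (A)}. The letters $n$ and $N$ denote sufficiently large powers of two, and}
$$K=K(N),\qquad B_N=B(\theta,4/K),\qquad B_N^*=B(\theta,4\sqrt m/K).$$

\noindent$\bullet$ {\em We write $u\lesssim v$ if $u\le CK^{c\epsilon_0}v$, where $c$ depends only on $m$. The number $\epsilon_0>0$ is fixed so small that $c\epsilon_0\le1/8$ in each of the finitely many places where this sign is used. Thus $u\lesssim1/K$ implies $u\le K^{-3/4}$. Note that $\exp(C\sqrt{\log N})\lesssim1$ and $K(2N)\le\sqrt2K(N)$.}

\section{Convergence and rate of convergence}

The first lemma says that, near most parameter values, the tangent planes of the surface $F_t$ turn slowly, however badly conditioned $I_t$ may be.

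\begin{lemma}\label{flat}
There is a set $E(N)\subset\Theta$ of Lebesgue measure at most $C/\log^2N$ such that, for $\theta\notin E(N)$, $0\le t\le N$ and $1\le j\le m$,
$$
\sum_D\sup_{B_N^*}|\nabla D|^2\lesssim\sum_DD(\theta)^2,
$$
where $D$ ranges over the $j\times j$ minors of $F_t'$.
\end{lemma}
\pf Fix $j$, and put $\rho=K^{-\epsilon_0}$ and $p=\lceil4m\log N/(\epsilon_0\log K)\rceil$. Under (S) the number $p$ is bounded. Under either condition $p\log\log N=o(\log K)$, so that $(C\log N)^{Cp}\lesssim1$.

Cover $\Theta$ by grid cubes $Q$ of side $\rho$, and let $3Q$ be the concentric cube of side $3\rho$. If $\theta\in Q$, then $B_N^*\subset3Q$. Let $P_D$ be the Taylor polynomial of $D$ of degree $p$ at the centre of $Q$. Taylor's formula, with Cauchy's estimates in case (A), gives
$$|D-P_D|+|\nabla(D-P_D)|\le(C\rho)^p\le N^{-2m}\quad\mbox{on }3Q.$$
There are at most $CN^m$ minors, and $\sum D^2\ge1$ because $F_t'$ contains an identity block. It is therefore enough to prove the assertion for the $P_D$.

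The polynomial $G_t=\sum P_D^2$ has degree at most $2p$, is non-decreasing in $t$, and lies between $1/2$ and $CN^m$ on $Q$. Split $\{0,\dots,N\}$ into $O(\log N)$ intervals on each of which $\sup_QG_t$ changes by a factor of at most two. Apply \eqref{remez} at the first point of each interval, discarding a fraction at most $\log^{-3}N$ of $Q$ each time. Outside a fraction $C/\log^2N$ of $Q$ we obtain
$$\sup_QG_t\le4(4m\log^3N)^{2p}G_t(\theta)\qquad\mbox{for all }t\le N.$$
Finally, \eqref{markov} gives $\sum_D\sup_{3Q}|\nabla P_D|^2\le C^p\rho^{-2}\sup_QG_t$. \epf

It follows that the likelihood is nearly quadratic in the tangent coordinates
$$y_t(z)=I_t^{-1}F_t'(\theta)^T(F_t(z)-F_t(\theta)).$$
These depend on $\theta$ and on the whole design, and serve only in the proofs.

\begin{lemma}\label{lan}
Let $\theta\notin E(N)$, $t\le N$ and $z\in B_N$. Then
\begin{description}
\item[(G1)] $\theta$ and $z$ are joined by a piecewise smooth path in $B_N^*$ whose image under $F_t$ has length at most $Cd_t(z)$;
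\item[(G2)] $|F_t(z)-F_t(\theta)-F_t'(\theta)y_t(z)|+\lambda_t^{1/2}|z-\theta-y_t(z)|\lesssim d_t(z)/K$;
\item[(G3)] if $|I_t^{1/2}y|\le\lambda_t^{1/2}/K$, then $y=y_t(z^*)$ for some $z^*$ with $|z^*-\theta|\le2\lambda_t^{-1/2}|I_t^{1/2}y|$.
\end{description}
Furthermore, with probability at least $1-C/N$, for all such $t$ and $z$ we have $\|S_t\|_t\le\log N$ and, with $y=y_t(z)$,
\begin{equation}\label{quad}
\big|L_t(z)-L_t(\theta)-S_t^Ty+\tfrac12y^T(I_t-{\bf I})y\big|\lesssim(1+d_t(z)^2)/K .
\end{equation}
\end{lemma}
\pf By Lemma \ref{flat}, Proposition \ref{geom} in the Appendix applies with $r=4/K$ and $\ve\lesssim1/K$. This gives (G1)--(G3). Note the consequences
\begin{equation}\label{comp}
d_t(z)/2\le|I_t^{1/2}y_t(z)|\le d_t(z),\qquad|z-\theta|\le2\lambda_t^{-1/2}d_t(z).
\end{equation}
Put $\delta_s=f_s(z)-f_s(\theta)$ and $r_s=\delta_s-g_s^Ty$. Then $|\delta_s|\le C/K$, and $(\sum r_s^2)^{1/2}\lesssim d_t(z)/K$ by (G2). By Taylor's formula,
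$$
L_t(z)-L_t(\theta)=S_t^Ty+\sum_{s=1}^t\Big[\xi_sr_s-\tfrac12\delta_s^2+\tfrac12\zeta_s\delta_s^2+O(|\delta_s|^3)\Big].
$$
For a fixed vector $v$, (M) gives $|\sum v_s\xi_s|+|\sum v_s\zeta_s|\le|v|(\log N)/m$ except with probability $4\exp(-\log^2N/C)$. Apply this, for each $t\le N$, to the single variables $\xi_s$, to the coordinates of $I_t^{-1/2}S_t$, and to $v=(r_s)$ and $v=(\delta_s^2)$ for $z$ in an $N^{-4}$-net of $B_N$. The last two vectors are $C\sqrt N$-Lipschitz in $z$, so their bounds extend to $B_N$ with an additional error $C/N$. Since $(\sum\delta_s^4)^{1/2}\le Cd_t(z)/K$ and $\sum|\delta_s|^3\le Cd_t(z)^2/K$, we obtain \eqref{quad}. \epf

We now turn to the procedure. Fix $n$ and suppose that
\begin{equation}\label{diam}
{\rm diam}\,U_t\le2/K(\max(t,n)).
\end{equation}
Let $\tau$ be the first $t\ge0$ with $\theta\notin U_t$, and $\tau=\infty$ if there is none. Let $E_n=\bigcup_{N\ge n}E(N)$. These sets decrease in $n$ and have measure at most $C/\log n$. Divide time into the blocks $T_n=\{0,\dots,n\}$ and $T_N=\{N/2+1,\dots,N\}$, $N>n$. If $t\in T_N$ and $1\le t\le\tau$, then $\hth_{t-1}\in B_N$.

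The next lemma shows that the anchor coordinates are as good as the tangent coordinates. Put
$$
J_t=\eta_t'(\theta),\qquad\tilde y_t(z)=J_t^{-1}(\eta_t(z)-\eta_t(\theta)),
$$
$$
c_{t,s}(z)=\eta_t'(z)^{-T}\nabla f_s(z),\qquad
e_{t,s}=\sup_{z\in B_N^*}|c_{t,s}(z)-c_{t,s}(\theta)| .
$$

\begin{lemma}\label{anch}
Let $\theta\notin E_n$. There is an event determined by the weights, of probability at least $1-C/\log n$, on which the following holds for all $N\ge n$ and $t\in T_N$ with $t\le\tau$. The matrix $\eta_t'$ is invertible on $B_N^*$, $k_t\le C\sqrt{\log N}$, and
\begin{equation}\label{cond}
I_t\lesssim J_t^TJ_t\lesssim I_t,\qquad\sum_{s\le t}\omega_se_{t,s}^2\lesssim K^{-2},
\end{equation}
\begin{equation}\label{lin}
|f_s(z)-f_s(\theta)-g_s^T\tilde y_t(z)|\lesssim e_{t,s}\,d_t(z)
\qquad(1-m\le s\le t,\ z\in B_N).
\end{equation}
\end{lemma}
\pf {\em The weights.} For a set $A$ of $m$ indices, let $D_A$ be the corresponding $m\times m$ minor of $F_N'$ and let $\omega_A=\prod_{s\in A}\omega_s$. Put $D_A=0$ for smaller sets. We claim that, with probability at least $1-C/\log^2N$, we have $\max_{s\le N}\omega_s\le N^2$ and, for all $t\le N$ and all sets $A'$ of $m-1$ indices not exceeding $t$,
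\begin{equation}\label{w1}
\sum_{A:\,\max A\le t}\omega_A\Big(D_A(\theta)^2+\sup_{B_N^*}|\nabla D_A|^2\Big)\lesssim\det I_t,
\end{equation}
\begin{equation}\label{w2}
\sum_{s\le t}D_{A'\cup\{s\}}(\theta)^2\le\log^2N\,\max_{s\le t}\omega_sD_{A'\cup\{s\}}(\theta)^2 .
\end{equation}
The bound on the weights fails with probability at most $C/N$. Without the weights, \eqref{w1} is Lemma \ref{flat} together with the Cauchy--Binet formula. Also $E\min(\omega_s,N^2)=1+2\log N$. Split $\{0,\dots,N\}$ into $O(\log N)$ intervals on which $\det I_t$ changes by a factor of at most two. Markov's inequality at the last point of each, with failure probability $\log^{-3}N$, gives \eqref{w1}. For \eqref{w2}, use a union bound and
$$P\big(\max_s\omega_sb_s<x\big)=\prod_s(1-b_s/x)^+\le\exp\Big(-\sum_sb_s/x\Big),\qquad b_s\ge0.$$
We work on the intersection of these events over $N\ge n$.

{\em Well spread anchors.} We shall prove by induction on $t$ that, with $k=k_t$,
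\begin{description}
\item[(I)] $|\det J_t|\ge2^{k(k+3)/2}$, and every $\nabla h_s(\theta)$, $s\le t$, is a linear combination of the gradients $\nabla h_{s_i}(\theta)$ with coefficients of $\ell^1$ norm at most $16m(2m)^k$.
\end{description}
First we derive consequences of (I) at a time $t\le N$. Since $|\det J_t|\le CN^m$, we have $k\le C\sqrt{\log N}$. Hence the coefficient vectors $\sqrt{\omega_s}c_{t,s}(\theta)$ have norm $\lesssim1$. By Cramer's rule, the $i$th coordinate of $\sqrt{\omega_s}c_{t,s}(z)$ is
\begin{equation}\label{cramer}
\pm\frac{\sqrt{\omega_A}\,D_A(z)}{\sqrt{\omega_{A_t}}\,D_{A_t}(z)},\qquad A=(A_t\setminus\{s_i\})\cup\{s\}.
\end{equation}
So \eqref{w2} gives $\sum_{s\le t}|c_{t,s}(\theta)|^2\lesssim1$. Thus the matrix
$$J_t^{-T}I_tJ_t^{-1}=\sum_{s\le t}c_{t,s}(\theta)c_{t,s}(\theta)^T$$
has trace $\lesssim1$. Its determinant is $\gtrsim1$ by \eqref{w1}. This proves the first part of \eqref{cond}, and in particular $\det I_t\lesssim(\det J_t)^2$.

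By \eqref{w1}, the relative change of the denominator of \eqref{cramer} over $B_N^*$ is now $\lesssim1/K$, so $\eta_t'$ is invertible there. The squares of the numerators at $\theta$ have sum $\lesssim(\det J_t)^2$, and the squares of their oscillations have sum $\lesssim(\det J_t)^2/K^2$. This proves the second part of \eqref{cond}. If $t<N$, the sum may be extended to $s=t+1$, because $I_{t+1}\le CI_t$.

{\em The induction.} Property (I) is clear for $t=0$. Let $t\in T_N$, $1\le t\le\tau$, and assume (I) at $t-1$, with $k=k_{t-1}$. By the last observation, the coefficients $\beta_i$ computed at $\hth_{t-1}$ differ by at most $1$ from the coefficients $\beta_i^0$ at $\theta$. If there is no exchange, then $\sum|\beta_i^0|\le m(2^{k+3}+1)$ and (I) persists. If $s_i$ is exchanged, then $|\beta_i^0|\ge2^{k+2}$ and $|\beta_j^0|\le2|\beta_i^0|$ for all $j$. The determinant is multiplied by $\beta_i^0$. The discarded gradient is a combination of the new ones with coefficients of $\ell^1$ norm at most $2m$. So (I) holds with $k+1$.

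{\em Linearisation.} We have $df_s=c_{t,s}(z)^Td\eta_t$. By \eqref{cond}, the matrix with rows $c_{t,s}(z)^T$, $s\le t$, has singular values $\gtrsim1$ throughout $B_N^*$. Hence the image under $\eta_t$ of the path in (G1) has length $\lesssim d_t(z)$. The expression in \eqref{lin} is the integral of $(c_{t,s}(\cdot)-c_{t,s}(\theta))^Td\eta_t$ along this path. \epf

\begin{theorem}\label{main}
Suppose that {\rm (M)} and either {\rm (S)} or {\rm (A)} hold, and that the truncation sets satisfy \eqref{diam}. Let $\theta$ lie outside the set $E_n$, which has measure at most $C/\log n$ and does not depend on the truncations. Then, with probability at least $1-C/\log n$, simultaneously for all $t<\tau$ and $z\in U_t$,
\begin{equation}\label{rec}
\Big|\big[\hat L_t(z)-\hat L_t(\theta)\big]-\big[L_t(z)-L_t(\theta)\big]\Big|
\le\frac{C(1+d_t(z)^2)}{K(\max(n,\lambda_t))^{1/3}},
\end{equation}
and
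\begin{equation}\label{rate}
d_t(\hth_t)+\lambda_t^{1/2}|\hth_t-\theta|\le C\log(t+n).
\end{equation}
\end{theorem}
\pf Define $\hat S_t$ and a symmetric matrix $H_t$ by
$$q_t(\eta_t(\theta)+J_ty)=\hat L_t(\theta)+\hat S_t^Ty-\tfrac12y^TH_ty .$$
At $y=\tilde y_t(z)$ this equals $\hat L_t(z)$. We shall bound
$${\cal E}_t=\|\hat S_t-S_t\|_t+\|H_t-(I_t-{\bf I})\|_t,\qquad{\cal E}_0=0.$$
With $z=\hth_{t-1}$, put
$$\hat g_t=J_t^Tc_{t,t}(z),\qquad\hat\delta_t=\hat g_t^T\tilde y_t(z),\qquad\delta_t=f_t(z)-f_t(\theta).$$
For $t>\tau$, or outside the event of Lemma \ref{anch}, put instead $\hat g_t=g_t$ and $\hat\delta_t=\delta_t=0$. These processes are predictable. In the variable $y$ we have $\psi=\hat g_t^Ty-\hat\delta_t$. So scoring adds
\begin{equation}\label{incr}
\hat g_t(\nu_t+\hat\delta_t)\ \mbox{ to }\hat S,\qquad\hat g_t\hat g_t^T\ \mbox{ to }H .
\end{equation}
We work on the event of Lemma \ref{anch} and, for every $N\ge n$, on the events of Lemma \ref{lan} and of Lemma \ref{block} in the Appendix, the latter with $T=T_N\setminus\{0\}$ and $\ve=K^{-3/4}$. Their intersection has probability at least $1-C/\log n$. By (G2), \eqref{cond} and \eqref{lin},
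\begin{equation}\label{yy}
|I_t^{1/2}(\tilde y_t(z)-y_t(z))|\lesssim d_t(z)/K\qquad(t\in T_N,\ t\le\tau,\ z\in B_N).
\end{equation}

{\em If $t<\tau$ and ${\cal E}_t\le1/4$, then \eqref{rate} holds at $t$.} Let $y=\tilde y_t(\hth_t)$ and $Y=|I_t^{1/2}y|$. By (G2), \eqref{comp} and \eqref{yy}, $d_t(\hth_t)\le3Y$ and $|y|\le1+Y/4$. Since $\theta\in U_t$,
$$
0\le\hat L_t(\hth_t)-\hat L_t(\theta)\le(1+\log N)Y-\tfrac38Y^2+\tfrac12(1+Y/4)^2 .
$$
Hence $Y\le C\log N$, and \eqref{rate} follows from \eqref{comp}.

Now let $t\in T_N$, $t<\tau$, and assume that ${\cal E}_s\le1/4$ for all $s<t$. For $s\in T_N$ with $1\le s\le t$ we then have $d_s(\hth_{s-1})\le d_{s-1}(\hth_{s-1})+1\lesssim1$.

{\em Errors of scoring.} By \eqref{cond} and \eqref{lin},
$$
\|\hat g_s-g_s\|_s+|\hat\delta_s-\delta_s|\lesssim e_{s,s},\qquad
|\delta_s|\lesssim\|g_s\|_s+e_{s,s},\qquad|\delta_s|\le C/K .
$$
At most $C\sqrt{\log N}$ anchor sets occur in the block up to time $t$. Applying \eqref{cond} at the last time each is used gives $\sum e_{s,s}^2\lesssim K^{-2}$. Also
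$$\sum_{s=1}^N\|g_s\|_s^2=\sum_{s=1}^N\Big(1-\frac{\det I_{s-1}}{\det I_s}\Big)\le\log\det I_N\lesssim1,$$
so $\sum\delta_s^4\lesssim K^{-2}$. Thus Lemma \ref{block} applies. Over the block up to time $t$, the sums of the increments \eqref{incr} differ from the increments of $S$ and $I$ by at most $CK^{-3/4}\log N$ in $\|\cdot\|_t$.

{\em Errors of exchange.} An exchange at time $s$, with $z=\hth_{s-1}$, replaces $(\hat S,H)$ by $(M^T(\hat S-Hb),\,M^THM)$, where
$$M=J_{s-1}^{-1}\eta_{s-1}'(z)\eta_s'(z)^{-1}J_s,\qquad b=\tilde y_{s-1}(z)-M\tilde y_s(z).$$
The matrix $\eta_{s-1}'(z)\eta_s'(z)^{-1}$ has rows $\sqrt{\omega_j}c_{s,j}(z)^T$, $j\in A_{s-1}$. By \eqref{cond}, it differs from its value $J_{s-1}J_s^{-1}$ at $\theta$ by $\lesssim1/K$. Multiplying \eqref{lin} by $\sqrt{\omega_j}$ for the same $j$ gives $|J_{s-1}(\tilde y_{s-1}(z)-\tilde y_s(z))|\lesssim1/K$. Using \eqref{cond} at $s-1$ and $s$, and $I_{s-1}\le I_s\le CI_{s-1}$, we obtain
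$$|I_s^{1/2}(M-{\bf I})I_s^{-1/2}|+|I_s^{1/2}b|\lesssim1/K .$$
Since $\|\hat S_{s-1}\|_s+\|H_{s-1}\|_s\lesssim1$, each exchange alters $(\hat S,H)$ by $\lesssim1/K$ in $\|\cdot\|_s$. There are at most $C\sqrt{\log N}$ exchanges.

{\em Summation.} The total error from the current block is therefore at most $K(N)^{-1/2}$ in $\|\cdot\|_t$. In the same way, an earlier block $T_{N'}$ contributes at most $K(N')^{-1/2}$ in $\|\cdot\|_{N'}$. Moreover $|I_t^{-1/2}I_{N'}^{1/2}|\le\min\{1,C(N'/\lambda_t)^{1/2}\}$. Hence, summing over powers of two,
\begin{equation}\label{sum}
{\cal E}_t\le C\sum_{N'\ge n}K(N')^{-1/2}\min\{1,(N'/\lambda_t)^{1/2}\}\le CK(\max(n,\lambda_t))^{-1/3}.
\end{equation}
Here we used that the terms with $N'<\lambda_t$ grow geometrically, and that $\sum K(N')^{-1/6}<\infty$. For large $n$ the bound is below $1/4$, which completes the induction and proves \eqref{rate}. Finally, \eqref{rec} follows from \eqref{quad}, \eqref{yy} and \eqref{sum}. \epf

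Theorem \ref{main} assumes nothing about the growth of $\lambda_t$. To pass from the likelihood to its maximiser, we need the bounds to be wider than the statistical error:
\begin{description}
\item[(L)] $\lambda_t\ge K(t)^3$ for all large $t$.
\end{description}
If $\lambda_t\ge t^\alpha$ for some $\alpha>0$, then (L) holds under (S) with $\gamma\le\alpha/3$, and under (A) with any $\gamma$. Under (A) it also holds if $\log\lambda_t\ge(\log t)^\beta$ with $\beta>\gamma$.

\begin{lemma}\label{max}
For almost every $\theta$ satisfying {\rm (L)}, the following is true with probability one. Suppose that $\ve_t\ge0$, $\ve_t\log^2t\to0$ and that, for large $t$, $|z_t-\theta|\le2/K(t)$ and
$$
L_t(z_t)\ge L_t(z)-\ve_t\big(1+d_t(z)^2+d_t(z_t)^2\big)\quad\mbox{whenever }|z-\theta|\le\frac1{2K(t)} .
$$
Then $z_t$ is asymptotically linear.
\end{lemma}
\pf By the Borel--Cantelli lemma, applied first in $\theta$ and then to the data, the conclusions of Lemma \ref{lan} hold for all large $N$. Let $N/2<t\le N$. By (G3) and (L), there is a point $z^*$ with $|z^*-\theta|\le1/(2K(t))$ and $y_t(z^*)=I_t^{-1}S_t$. Put $Y=|I_t^{1/2}(y_t(z_t)-I_t^{-1}S_t)|$. By \eqref{comp}, $d_t(z^*)\le2\log N$ and $d_t(z_t)\le2Y+2\log N$. Apply \eqref{quad} at $z_t$ and $z^*$, noting that $|y_t(z)|^2\le d_t(z)^2/\lambda_t$. The hypothesis with $z=z^*$ gives
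$$Y^2\le C(\ve_t+K^{-1/2})(\log^2N+Y^2).$$
So $Y\to0$, and (G2) yields \eqref{AL}. \epf

Bounds derived from an auxiliary estimator may miss $\theta$ at first. To forget this initial period, let $n_1=2$ and $n_{j+1}=2^{n_j}$. Start a fresh copy of the procedure at each time $n_j$, and report the output of that copy for $n_{j+1}\le t<n_{j+2}$. Only two copies are running at any time.

\begin{corollary}\label{aux}
Let $\tilde\theta_t$ be an adapted auxiliary estimator and let $U_t=B(\tilde\theta_t,1/K(t))$. For almost every $\theta$ at which {\rm (L)} holds and $K(t)|\tilde\theta_t-\theta|\to0$ a.s., the reported estimator $\hth_t$ is asymptotically linear a.s. So is any maximiser $\theta_t^*$ of $L_t$ over $U_t$. In particular,
$$
\sum_{s=1}^t\big(f_s(\hth_t)-f_s(\theta_t^*)\big)^2+\lambda_t|\hth_t-\theta_t^*|^2\longrightarrow0\qquad\mbox{a.s.}
$$
\end{corollary}
\pf Apply Theorem \ref{main} to the sequence $(f_{n_j+s})_{s\ge1}$ with $n=n_j$. The constants do not depend on $j$, and $\sum1/\log n_j<\infty$. Also $U_t\supset B(\theta,1/(2K(t)))$ eventually. So, for almost every $\theta$ and with probability one, all late copies satisfy \eqref{rec} at all times.

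The copy reported at time $t$ has omitted at most $\log_2t$ observations. This lowers $\lambda_t$ by $O(\log t)$, and changes $L_t(z)-L_t(\theta)$ on $U_t$ by $O(\log^2t/K(t))$. By (L), $K(\lambda_t/2)$ grows faster than every power of $\log t$. Thus Lemma \ref{max} applies to $\hth_t$. It applies to $\theta_t^*$ with $\ve_t=0$. \epf

The next corollary needs no auxiliary estimator after time $n$, and no restarts.

\begin{corollary}\label{self}
Let $\tilde\theta_n$ be computed from the first $n$ observations, and let $z_n$ be a nearest point to it in the grid $(mK(n))^{-1}\mathbb Z^m$. Run the procedure from the first observation with
$$
U_t=B(z_n,1/K(n))\ \mbox{ for }t\le n,\qquad U_t=B(\hth_{t-1},1/K(t))\ \mbox{ for }t>n .
$$
For almost every $\theta$ at which {\rm (L)} holds and $K(n)|\tilde\theta_n-\theta|\to0$ in probability, the probability that the sequence $\hth_t$ converges to $\theta$ and is asymptotically linear tends to one as $n\to\infty$.
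\end{corollary}
\pf Almost every $\theta$ lies outside $E_n$ for large $n$. With probability tending to one, $z_n$ is one of the at most $C$ grid points within $1/K(n)$ of $\theta$. For each fixed grid point the truncations are adapted, so Theorem \ref{main} applies to all of them by a union bound. On the resulting event $\tau>n$. If $n\le t<\tau$, then \eqref{rate} and (L) give $|\hth_t-\theta|\le1/(2K(t+1))$, so that $U_{t+1}\supset B(\theta,1/(2K(t+1)))$. Hence $\tau=\infty$, and Lemma \ref{max} applies by \eqref{rec}. \epf

\begin{remark}{\rm
(a) In Corollary \ref{aux}, \eqref{quad} and \eqref{rec} give $2[\hat L_t(\hth_t)-\hat L_t(\theta)]=\|S_t\|_t^2+o(1)$. The level sets of $\hat L_t$ are therefore asymptotically exact confidence regions, available on-line.

(b) Suppose that the errors are normal and that, for large $t$, $d_t(z)^2\ge K(t)^3|z-\theta|^2$ on all of $\Theta$. The net argument of Lemma \ref{lan}, applied to $v=(\delta_s)$, shows that the global least squares estimator has $d_t=O(\log t)$ a.s. It can then serve as $\tilde\theta_n$ in Corollary \ref{self} and, for $\theta$ interior to $\Theta$, as $\theta_t^*$ in Corollary \ref{aux}.
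}\end{remark}

\begin{remark}{\rm
The null set cannot be dropped. Let $m=1$, with $f_t(z)=z^2$ for even $t$ and $f_t(z)=t^{-1/3}z$ for odd $t$. At $\theta=0$, \eqref{AL} would require both that $tz_t^4\to0$ and that $t^{1/6}z_t$ have a non-degenerate normal limit. No estimator does both.

The results extend, by conditioning, to random designs generated independently of the observation noise and with a law free of $\theta$. Designs that react to past responses are not covered.
}\end{remark}

\section{Classical recursive procedure}

This section shows that the exponent $1/2$ is the exact limit for \eqref{cl}. Under (M) we take $\nu_t=\ell'(X_t,f_t(\hth_{t-1}))$. The positive half is what the theory of Sharia and Zhong (2017) leads one to expect, and is included for comparison.

\begin{proposition}\label{above}
Suppose that $\lambda_t\ge t^\alpha$ for large $t$, where $1/2<\alpha<1$. Start \eqref{cl} at time $n$ from an estimator with $P(|I_n^{1/2}(\hth_n-\theta)|\le\log n)\to1$, and from $\hat I_n=F_n'(\hth_n)^TF_n'(\hth_n)$. Then the probability that $\hth_t$ is asymptotically linear tends to one as $n\to\infty$.
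\end{proposition}
\pf Put $\Delta_t=\hth_t-\theta$ and $\hat S_t=\hat I_t\Delta_t$. The increments of $(\hat S_t,\hat I_t)$ are \eqref{incr} with $\hat\delta_t=\hat g_t^T\Delta_{t-1}$. As before let $\delta_t=f_t(\hth_{t-1})-f_t(\theta)$. As long as $|I_{t-1}^{1/2}\Delta_{t-1}|\le10\log t$,
$$\|\hat g_t-g_t\|_t+|\hat\delta_t-\delta_t|+\delta_t^2\le Ct^{-\alpha}\log^2t .$$
So the hypotheses of Lemma \ref{block} hold on the blocks $T_N$, $N>n$, with $\ve=N^{-c}$ and $c=(2\alpha-1)/4$.

With probability tending to one, the events of that lemma all occur, $\|S_t\|_t\le\log t$ for all $t\ge n$, $\|\hat I_n-I_n\|_n\le Cn^{1/2-\alpha}\log n$, and $\|\hat S_n-S_n\|_n\le3\log n$. Induction on $t$ then gives $\|\hat I_t-I_t\|_t\le1/2$ and $\|\hat S_t\|_t\le5\log t$, and hence $|I_t^{1/2}\Delta_t|\le10\log t$. Summing as in \eqref{sum}, we see that $\|\hat I_t-I_t\|_t$ and $\|\hat S_t-S_t\|_t$ decay like a power of $t$. Therefore $I_t^{1/2}(\Delta_t-I_t^{-1}S_t)\to0$. Since $\sqrt t\,|\Delta_t|^2\to0$, \eqref{AL} follows. \epf

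The proof of the negative half rests on superefficiency. If the recursion converges to the true value at all, then its average does so faster than the data permit.

\begin{theorem}\label{below}
Consider \eqref{par} with independent standard normal errors and a non-random design $x_t=O(t^{-\mu})$, where $1/4<\mu<1/2$. Start \eqref{cl} at any time $t_0$, from any estimate and any positive definite matrix computed from $X_1,\dots,X_{t_0}$. Write $\hth_t=(a_t,b_t)^T$. Then, for almost every $\theta=(a,b)^T\in\R^2$,
$$P_\theta(b_t\longrightarrow b)=0 .$$
\end{theorem}
\pf {\em Exact identities.} Write
$$
\hat I_t=\begin{pmatrix}M_t&M_t\bar v_t\\M_t\bar v_t&M_t\bar v_t^2+\Lambda_t\end{pmatrix},
\qquad M_t=M_{t-1}+1,\qquad\rho_t=M_{t-1}/M_t .
$$
Define $\bar x_{t_0}=0$, $\bar x_t=\bar x_{t-1}+(x_t-\bar x_{t-1})/M_t$, and
$$
\bar b_t=\bar v_t+\bar x_t,\qquad u_t=b_t-\bar b_t,\qquad
\kappa_t=\bar x_{t-1}-x_t,\qquad v_t=u_{t-1}+\kappa_t .
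$$
Then $\kappa_t=O(t^{-1/4})$. Since $\hat g_t=(1,\,b_{t-1}-x_t)^T$, the recursion \eqref{cl} becomes
\begin{gather*}
\bar b_t=\bar b_{t-1}+u_{t-1}/M_t,\qquad\Lambda_t=\Lambda_{t-1}+\rho_tv_t^2,\\
b_t-b_{t-1}=\rho_tv_t\nu_t/\Lambda_t=u_t-\rho_tu_{t-1},\qquad
a_t-a_{t-1}=\nu_t/M_t-\bar v_t(b_t-b_{t-1}).
\end{gather*}
Put $e_t=a_t-a+\frac12(b_t^2-b^2)-\bar x_t(b_t-b)$. Then $\nu_t=\xi_t-\delta_t$, where $\delta_t=e_{t-1}+\kappa_t(b_{t-1}-b)$. Substitution gives
$$e_t=\rho_te_{t-1}+\xi_t/M_t+\tfrac12(u_t^2-\rho_t^2u_{t-1}^2).$$
Thus $M_t(e_t-u_t^2/2)$ has increments $\xi_t+\rho_tu_{t-1}^2/2$, and
$$
e_t=\frac{u_t^2}2+\frac{Q_t}{2M_t}+\bar\xi_t,\qquad Q_t=\sum_{t_0<s\le t}\rho_su_{s-1}^2,
$$
where $\bar\xi_t=O(t^{-1/2}\log t)$ a.s.

{\em A Lyapunov inequality.} Let $V_t=\Lambda_tu_t^2$ and $w_t=\bar\xi_{t-1}+\kappa_t(\bar b_{t-1}-b)$. Abbreviate $u=u_{t-1}$, $v=v_t$, $\kappa=\kappa_t$. Using $v-u=\kappa$, we obtain
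\begin{align*}
E(V_t\mid\cf_{t-1})&=\rho_t^2\big[\Lambda_tu^2-2uv\delta_t+v^2(1+\delta_t^2)/\Lambda_t\big]\\
&\le V_{t-1}-\kappa vu^2-2uvw_t-uv\,\frac{Q_{t-1}}{M_{t-1}}+\frac{v^2(1+\delta_t^2)}{\Lambda_t}.
\end{align*}
Now $-uv\le(\kappa^2-u^2)/2$, and $|\kappa vu^2|\le t^\epsilon\kappa^2u^2+t^{-\epsilon}v^2u^2$ for any $\epsilon>0$. Hence
\begin{equation}\label{lyap}
E(V_t\mid\cf_{t-1})\le\Big(1+\frac{t^{-\epsilon}v^2}{\Lambda_{t-1}}\Big)V_{t-1}+r_t-\frac{u^2Q_{t-1}}{2M_{t-1}},
\end{equation}
$$
r_t=t^\epsilon\kappa^2u^2+2|uvw_t|+\frac{\kappa^2Q_{t-1}}{2M_{t-1}}+\frac{v^2(1+\delta_t^2)}{\Lambda_t}.
$$

{\em Consistency forces a rate.} All statements in this step hold a.s.\ on $\Omega_0=\{b_t\to b\}$. On this event $\bar b_t\to b$ and $u_t\to0$. So $Q_t$ and $\Lambda_t$ are $O(t)$, the sequence $\delta_t$ is bounded, and $\sum_{s\le t}v_s^2/\Lambda_{s-1}=O(\log t)$.

Suppose that $Q_t=O(t^\beta)$ for some non-random $\beta\in(1/2,1]$. Then
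\begin{equation}\label{super}
\bar b_t-b=O(t^{(\beta-1)/2}).
\end{equation}
This is clear for $\beta=1$. For $\beta<1$ it follows from $|\bar b_t-b|\le\sum_{s>t}|u_{s-1}|/M_s$ and the Cauchy--Schwarz inequality on dyadic intervals. Take $\epsilon=\beta/2-1/4$. Then $w_t$ and $t^\epsilon\kappa_t^2$ are $O(t^{\beta/2-3/4})$, while $\sum_{s\le t}(u_{s-1}^2+v_s^2)=O(t^\beta)$. Consequently
$$\sum_{s\le t}r_s=O\big(t^{\frac32(\beta-\frac12)}\big).$$
Let $p=\frac85(\beta-\frac12)$. By \eqref{lyap} and Lemma \ref{RS}, applied to $t^{-p}V_t$, we get $\sum t^{-1-p}u_{t-1}^2Q_{t-1}<\infty$. Therefore
$$Q_t^2\le\sum_{s\le t}(2Q_{s-1}u_{s-1}^2+u_{s-1}^4)=O(t^{1+p}).$$
We may thus replace $\beta-\frac12$ by $\frac45(\beta-\frac12)$. Starting from $\beta=1$ and iterating, we obtain \eqref{super} for every $\beta>1/2$.

{\em This rate is impossible.} Choose $c$ with $1/2-\mu<c<1/4$. We have shown that $|\bar b_t-b|\le t^{-c}$ eventually on $\Omega_0$. Fix the value of $a+b^2/2$ and give $b$ a standard normal prior. Its posterior at time $t$ is normal with variance $(1+\sum_{s\le t}x_s^2)^{-1}$. Since $\bar b_t$ is a statistic, under the joint law
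$$P(|\bar b_t-b|\le t^{-c})\le t^{-c}\Big(1+\sum_{s\le t}x_s^2\Big)^{1/2}\longrightarrow0 .$$
By Fatou's lemma $P(\Omega_0)=0$. Fubini's theorem in the variables $(a+b^2/2,\,b)$ completes the proof. \epf

\begin{remark}\label{trunc}{\rm
Suppose that each update in Theorem \ref{below} is projected onto a closed convex set $U_t$. If the projections stop acting, the procedure agrees with \eqref{cl} from some time $t_0$ on. There are countably many $t_0$. So, for almost every $\theta$ and with probability one, the truncated procedure is either inconsistent or lies on the boundary of $U_t$ infinitely often. In particular, fixed or expanding bounds with $\theta$ in their interior do not restore consistency.
}\end{remark}

\begin{remark}\label{state}{\rm
Sharia and Zhong (2016) use as step-size the inverse of the whole Fisher information, re-evaluated at $\hth_{t-1}$. In general this requires the entire design. In \eqref{par} with $x_t=t^{-\mu}$, $1/4<\mu<1/2$, this procedure is not efficient either. Indeed, let $\bar x_t$ now be the mean of $x_1,\dots,x_t$, so that $e_t=t^{-1}\sum_{s=1}^t(f_s(\hth_t)-f_s(\theta))$. The same calculation gives
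$$
b_t-b_{t-1}=\frac{(\bar x_t-x_t)\nu_t}{\sum_{s\le t}(x_s-\bar x_t)^2},\qquad
te_t=(t-1)e_{t-1}+\xi_t+\tfrac12t(b_t-b_{t-1})^2 .
$$
The last term is of order $t^{2\mu-1}\nu_t^2$, and $P(|\nu_t|\ge1\mid\cf_{t-1})>0.3$. So $te_t\ge ct^{2\mu}$ eventually, for some $c>0$. Hence $d_t(\hth_t)^2\ge te_t^2\to\infty$ a.s., for every $\theta$.
}\end{remark}

\section{Special models and examples}

In this section $f_t(z)=f(x_t,z)$, where the $x_t$ lie in a compact set $\cal X$ and $f$ is real analytic near ${\cal X}\times\Theta$. Then (A) holds.

\subsection{Designs converging to a point}

Let $x_t=x^*+t^{-\mu}\in\R$, where $m\ge2$ and $0<2(m-1)\mu<1$. Suppose that the components of $\nabla_zf(\cdot,\theta)$ have a non-zero Wronskian at $x^*$. After a linear change of parameter they equal $(x-x^*)^i+O(|x-x^*|^m)$, $i=0,\dots,m-1$. Therefore
$$t^{(i+j)\mu-1}(I_t)_{ij}\longrightarrow\int_0^1u^{-(i+j)\mu}\,du .$$
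The limit is a positive definite Gram matrix, so $\lambda_t$ is of order $t^{1-2(m-1)\mu}$. Proposition \ref{above} covers the lower half of this range of $\mu$, and Corollaries \ref{aux} and \ref{self} cover all of it.

In particular, take the parabola \eqref{par} with $x_t=t^{-1/3}$, and start from the maximum likelihood fit to $n$ observations. For almost every $\theta$, the classical procedure is inconsistent with probability one for every $n$. The procedure of Corollary \ref{self} is asymptotically linear with probability tending to one.

\subsection{Occasional exploration}

Suppose that the gradients $\nabla_zf(x,\theta)$ at $m$ given points are linearly independent. Let each of these points be visited at least $\exp\{(\log t)^{2/3}\}$ times by time $t$, for large $t$, and let the rest of the design be arbitrary. Then (L) holds with $\gamma=3/5$. The procedure of Section \ref{obj} therefore makes full use of all observations, including the non-exploratory ones, although the number of exploratory steps may be smaller than every power of $t$.

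\section{Appendix}

\begin{lemma}\label{RS}
Let $V_t\ge0$ be adapted and let $\alpha_t,r_t,r_t^*\ge0$ be predictable, with
$$E(V_t\mid\cf_{t-1})\le(1+\alpha_t)V_{t-1}+r_t-r_t^*.$$
Then $V_t$ converges and $\sum r_t^*<\infty$ a.s.\ on $\{\sum(\alpha_t+r_t)<\infty\}$.
\end{lemma}
\pf See Robbins and Siegmund (1971). \epf

\begin{lemma}
Let $P$ be a real polynomial of degree at most $p\ge1$ on $\R^m$, let $Q$ be a cube of side $\rho$, and let $G\subset Q$ have positive measure. Then
\begin{equation}\label{remez}
\sup_Q|P|\le\Big(\frac{4m\,{\rm vol}\,Q}{{\rm vol}\,G}\Big)^p\sup_G|P|,
\end{equation}
\begin{equation}\label{markov}
\sup_{3Q}|\nabla P|^2\le\frac{C^p}{\rho^2\,{\rm vol}\,Q}\int_QP^2,
\end{equation}
where $C$ depends only on $m$.
\end{lemma}
\pf The first inequality is due to Brudnyi and Ganzburg (1973). Apply it on $3Q$, with $G$ the part of $Q$ where $P^2$ is at most twice its mean over $Q$. Together with Markov's inequality $\sup_{3Q}|\partial_iP|\le p^2\rho^{-1}\sup_{3Q}|P|$, this gives \eqref{markov}. \epf

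\begin{proposition}\label{geom}
Let $F$ be a smooth map from $B(0,r\sqrt m)\subset\R^m$ to a Euclidean space. Suppose that $F(0)=0$ and that $F'(0)$ has singular values $\sigma_1\ge\dots\ge\sigma_m>0$. Denote by $\wedge^jF'$ the vector of $j\times j$ minors of $F'$, and suppose that on this ball
$$|\wedge^jF'(z)-\wedge^jF'(0)|\le\ve\,|\wedge^jF'(0)|,\qquad j=1,\dots,m .$$
Define $y(z)$ by requiring $F'(0)y(z)$ to be the orthogonal projection of $F(z)$ onto the range of $F'(0)$. There is a constant $C$, depending only on $m$, such that for $\ve\le1/C$ and $|z|\le r$:
\begin{description}
\item[(a)] $0$ and $z$ are joined by a piecewise smooth path in $B(0,r\sqrt m)$ whose image has length at most $C|F(z)|$;
\item[(b)] $|F(z)-F'(0)y(z)|+\sigma_m|z-y(z)|\le C\ve|F(z)|$;
\item[(c)] if $|F'(0)y|\le\sigma_mr/4$, then $y=y(z^*)$ for some $z^*$ with $|z^*|\le2|F'(0)y|/\sigma_m$.
\end{description}
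\end{proposition}
\pf Orthogonal changes of coordinates in either space act orthogonally on the minors. So we may assume that $\partial_jF(0)=\sigma_j{\bf e}_j$, where ${\bf e}_j$ are the basis vectors. Let $\phi_1,\phi_2,\dots$ be the components of $F$, and let $\pi_j=\sigma_1\cdots\sigma_j$, $\pi_0=1$. Then $|\wedge^jF'(0)|\le C\pi_j$.

The leading minor of $F'(z)$ of order $j-1$ is $\pi_{j-1}(1+O(\ve))$. The entries of the Schur complement of the corresponding block are minors of order $j$ divided by this minor. Hence this Schur complement differs by $O(\ve\sigma_j)$ from its value at $0$, whose columns are $\sigma_j{\bf e}_j,\dots,\sigma_m{\bf e}_m$.

We construct smooth maps $\Gamma_j:[-r,r]^{m-j+1}\to[-r,r]^m$ such that $\Gamma_j(0)=0$, the last coordinates of $\Gamma_j(x_j,\dots,x_m)$ are $x_j,\dots,x_m$, and $\phi_1,\dots,\phi_{j-1}$ vanish on the image of $\Gamma_j$. Let $\Gamma_1$ be the identity. Given $\Gamma_j$, implicit differentiation shows that the Jacobian of $F\circ\Gamma_j$ is the Schur complement above, preceded by $j-1$ zero rows. So $\phi_j\circ\Gamma_j$ is strictly increasing in $x_j$ and equals $\sigma_j(x_j+O(\ve r))$. It has a unique zero $x_j\in(-r,r)$, depending smoothly on the other variables. Substituting this zero into $\Gamma_j$ defines $\Gamma_{j+1}$. The last map $\Gamma_{m+1}$ is the point $0$.

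Given $z$, put $z^j=\Gamma_j(z_j,\dots,z_m)$, so that $z^1=z$ and $z^{m+1}=0$. Both $z^{j+1}$ and $z^j$ lie on the curve $x\mapsto\Gamma_j(x,z_{j+1},\dots,z_m)$, along which $F$ has velocity $\sigma_j({\bf e}_j+O(\ve))$. Let $l_j/\sigma_j$ be the change in $x$ from $z^{j+1}$ to $z^j$. The image of the concatenated path has length at most $2\sum|l_j|$, and
$$F(z)=\sum_jl_j{\bf e}_j+O\Big(\ve\sum_j|l_j|\Big).$$
This proves (a) and the bound for the first term in (b).

Let $\phi=(\phi_1,\dots,\phi_m)^T$, so that $y(z)=\phi'(0)^{-1}\phi(z)$. The adjugate formula gives $\phi'(z)^{-1}=\phi'(0)^{-1}+O(\ve/\sigma_m)$. Integrating $dz=\phi'(z)^{-1}d\phi$ along the path completes the proof of (b). For (c), solve $\dot z=\phi'(z)^{-1}\phi'(0)y$ on $[0,1]$ with $z(0)=0$. The speed is at most $2|F'(0)y|/\sigma_m\le r/2$, and we take $z^*=z(1)$. \epf

\begin{lemma}\label{block}
Let $T\subset\{1,\dots,N\}$ be an interval and let $0<\ve\le1$. Let $\hat g_s,\hat\delta_s,\delta_s$ be predictable, and put $\nu_s=\ell'(X_s,f_s(\theta)+\delta_s)$. With probability at least $1-C/N$, the following holds for every $t\in T$, with $s$ ranging over $T\cap[1,t]$. If
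$$
\max_s|\delta_s|\le\ve,\qquad
\sum_s\big(\|\hat g_s-g_s\|_s^2+(\hat\delta_s-\delta_s)^2+\delta_s^4\big)\le\ve^2,
$$
then
$$
\Big\|\sum_s(\hat g_s\hat g_s^T-g_sg_s^T)\Big\|_t+
\Big\|\sum_s\big(\hat g_s(\nu_s+\hat\delta_s)-g_s\xi_s\big)\Big\|_t\le C\ve\log N .
$$
\end{lemma}
\pf From the first time the hypothesis fails, replace $(\hat g_s,\hat\delta_s,\delta_s)$ by $(g_s,0,0)$. This change is predictable, so we may assume that the hypothesis always holds. Since $\sum_s\|g_s\|_t^2\le m$, we have $\sum_s\|\hat g_s\|_t^2\le C$. The first norm is then at most $C\ve$ by the Cauchy--Schwarz inequality. By (M),
$$
\hat g_s(\nu_s+\hat\delta_s)-g_s\xi_s=(\hat g_s-g_s)\xi_s+\hat g_s\delta_s\zeta_s
+\hat g_s\big(\hat\delta_s-\delta_s+O(\delta_s^2)\big).
$$
The last terms contribute at most $C\ve$ in the same way. For fixed $t$, multiply the first two sums by the non-random matrix $I_t^{-1/2}$. Each coordinate is a sum of centred, conditionally sub-Gaussian variables with predictable coefficients, whose squares add up to at most $C\ve^2$. By the exponential supermartingale inequality, its modulus exceeds $\ve\log N$ with probability at most $2\exp(-\log^2N/C)$. A union bound over $t$ completes the proof. \epf

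\end{document}
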